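\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{obs}{Observation}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}^1}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Deconvolution with a Disc}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract: A pixel-shift camera measures the convolution of a scene with the shape of one pixel. For a one-dimensional box, Felzenszwalb \cite{Box} found the exact sparsity at which reconstruction breaks down. We show that there is no such limit for planar images and round pixels (a disc, or any smooth convex shape of positive curvature). Suppose we have noiseless data at every position where the pixel meets a connected window large enough to hold one pixel. Among bounded functions of bounded variation, minimizing the total variation in the window then recovers \emph{every} piecewise constant image there. There is no condition on the number, separation, direction or smoothness of the edges. For images with integer gray levels in a fixed range and uniformly bounded edge density, we also prove a H\"older stability estimate whose constants do not depend on the field of view. The recovery theorem fails for every polygonal pixel, and for a ball in three dimensions.

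\medskip

Shifting a sensor by small fractions of a pixel removes the effect of sampling, but the blur caused by the pixel itself remains. With square pixels this blur destroys information even about black and white scenes. Stripes whose period is one pixel give the same measurements wherever they are placed. We ask whether this ambiguity belongs to super-resolution itself or to the shape of the pixel.

Let $K\subset\R^2$ be compact and convex, with a $C^\infty$ boundary of positive curvature. We call such a set \emph{round}. A square can be approximated as closely as we like by round sets.

Let $h=1_K$, so that $(h*u)(x)$ is the integral of $u$ over the pixel $x-K$.

Let $W$ be a bounded open set, the window we want to reconstruct. The pixel meets $W$ when $x\in V=W+K$, and from these positions it sees the region $\Omega=V-K$.

An \emph{image} is a bounded real function $u$ of bounded variation on $\Omega$. The data is the valid convolution
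$$Au=(h*u)|_V .$$
No boundary values are known. The operator $A$ is not injective. For the unit disc its kernel contains $\cos(\xi\cdot x)$ whenever $|\xi|$ is a positive zero of the Bessel function $J_1$.

Let $\HH$ denote length. The gradient of an image splits into two mutually singular measures, each linear in $u$ (see \cite[Chapter 3]{AFP}),
$$Du=[u]\,\nu\,\HH|_{J_u}+D^du .$$
Here $J_u$ is the jump set, $\nu$ is its normal, and $[u]$ is the height of the jump, taken to be zero off $J_u$. Up to a set of zero length, $J_u$ is covered by countably many $C^1$ arcs. The diffuse part $D^du$ vanishes on sets of finite length.

We say $u$ is \emph{piecewise constant in $W$} if $|D^du|(W)=0$. This includes every image that is constant on the pieces of a partition of $W$ with finite total perimeter. Corners, cusps, junctions and infinitely many pieces are all allowed.

Our goal is to recover such an image in $W$ by minimizing $|Dv|(W)$ subject to $Av=Au$. The main step is to show that images in $\ker(A)$ have no jumps in $W$ (Theorem~\ref{thm:kernel}). Exact recovery follows (Theorem~\ref{thm:exact}). We then consider stability (Theorem~\ref{thm:stable}) and other pixel shapes (Theorem~\ref{thm:fail}).

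Here is the idea for the unit disc. The large zeros of $\hat h$ lie near the circles where $\sin(2|\xi|)=1$, and on these circles $\cos(4|\xi|)=-1$. In the plane both $\sin(t|\xi|)/|\xi|$ and $\cos(t|\xi|)/|\xi|$ are transforms of positive kernels. Suppose the high frequencies of a signed measure carried by edges concentrate on these circles. Positivity of the first kernel forces the same for the absolute value of the measure, and positivity of the second kernel forbids it. Making this precise and local takes four propositions.

\medskip

Let $\hat\mu(\xi)=\int e^{-ix\cdot\xi}\,d\mu(x)$ and let $\omega=\xi/|\xi|$.

For bounded measurable $F,G:\R^2\to\mathbb{C}$ and $0<\eps<1/2$ let
$$\langle F,G\rangle_\eps=\frac{1}{4\pi\log(1/\eps)}\,\mathrm{Re}\int F\,\overline{G}\,e^{-\eps|\xi|}\frac{d\xi}{|\xi|},\qquad
\|F\|_\eps^2=\langle F,F\rangle_\eps,\qquad \|F\|_*=\limsup_{\eps\to0}\|F\|_\eps .$$
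We write $F\approx G$ when $\|F-G\|_*=0$. This holds if $F-G$ is square integrable or is $O(1/|\xi|)$.

An \emph{edge function} is a bounded real Borel function $f$ that vanishes outside finitely many compact embedded $C^1$ arcs. Let $\tilde f$ be the Fourier transform of the measure $f\HH$, and let $\|f\|^2=\int f^2\,d\HH$.

Let $\E$ be the set of $F$ that can be approximated in $\|\cdot\|_*$ by transforms of edge functions. This is a \emph{real} vector space, closed under limits in $\|\cdot\|_*$.

Let $P_\eps(x)=\frac{\eps}{2\pi}(\eps^2+|x|^2)^{-3/2}$ be the Poisson kernel, whose transform is $e^{-\eps|\xi|}$.

\begin{prop}\label{prop:energy}
(a) If $f$ is an edge function then $\|\tilde f\|_\eps\to\|f\|$ as $\eps\to0$.

(b) Let $v\in BV(\R^2)$ be bounded with compact support, and let $j\in\{1,2\}$. There are edge functions $f_n$, vanishing off the support of $v$, with $\|f_n-[v]\nu_j\|\to0$ and $\|\tilde f_n-\widehat{D_jv}\|_*\to0$. Moreover,
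$$\sup_\eps\|\widehat{D_jv}\|_\eps^2\le C\|v\|_\infty\big(\|v\|_1+|Dv|(\R^2)\big).$$
\end{prop}

\begin{proof}
The transform of $e^{-\eps|\xi|}/|\xi|$ is $2\pi(\eps^2+|x|^2)^{-1/2}$. Hence for a finite real measure $\mu$,
$$\langle\hat\mu,\tilde f\rangle_\eps=\int U_\eps f\,d\mu,\qquad
U_\eps f(x)=\frac{1}{2\log(1/\eps)}\int\frac{f(y)\,d\HH(y)}{\sqrt{\eps^2+|x-y|^2}} .$$
A finite union of arcs $\Gamma$ has length $O(r)$ in any disc of radius $r$. Therefore $U_\eps1_\Gamma\le C_\Gamma$ for all $\eps$.

Call $f$ \emph{simple} if it is a finite sum of functions, each continuous on one arc, zero at its endpoints and zero off the arc. For simple $f$ we have $U_\eps f(x)\to f(x)$ at every $x$. By dominated convergence,
\begin{equation}\label{eq:pair}
\langle\hat\mu,\tilde f\rangle_\eps\to\int f\,d\mu .
\end{equation}
Taking $\mu=f\HH$ proves (a) for simple $f$. For any edge function carried by $\Gamma$, Schur's test gives $\|\tilde f\|_\eps^2\le C_\Gamma\|f\|^2$. Since simple functions are dense in $L^2(\Gamma)$, (a) follows.

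For (b) let $I=\int[v]^2\,d\HH$, which is finite. Let
$$\phi(y)=\|v(\cdot+y)-v\|_2^2,\qquad \Phi(r)=\int_{|y|<r}\frac{\phi(y)}{|y|}\,dy .$$
Poliakovsky's formula \cite[Theorem 1.1, with $N=q=2$]{Pol} states that $\limsup_{r\to0}\Phi(r)/r^2=2I$.

Using $te^{-t}\le1-e^{-t}$ and Plancherel's theorem,
$$\int|\xi|e^{-\eps|\xi|}|\hat v|^2\le\int\frac{1-e^{-\eps|\xi|}}{\eps}|\hat v|^2=\pi\int\frac{\phi(y)\,dy}{(\eps^2+|y|^2)^{3/2}} .$$
The region $|y|>1$ contributes at most $C\|v\|_2^2$ to the last integral. The rest contributes at most
$$\frac{\Phi(\eps)}{\eps^2}+\int_\eps^1\frac{d\Phi(r)}{r^2}=\Phi(1)+2\int_\eps^1\frac{\Phi(r)}{r^3}\,dr\le(4I+o(1))\log(1/\eps).$$
Thus $\limsup_\eps\sum_j\|\widehat{D_jv}\|_\eps^2\le I$. The same computation with $\phi(y)\le2|y|\,\|v\|_\infty|Dv|(\R^2)$ gives the uniform bound.

Now let $g_1,g_2$ be simple. Since $D^dv$ vanishes on arcs, expanding the squares and using (\ref{eq:pair}) gives
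$$\limsup_{\eps\to0}\sum_j\|\widehat{D_jv}-\tilde g_j\|_\eps^2\le\sum_j\|[v]\nu_j-g_j\|^2 .$$
The right side can be made arbitrarily small, because countably many arcs cover almost all of $J_v$. By (a) we may then set the approximating functions to zero off the support of $v$.
\end{proof}

The next proposition lets us localize with windows that depend on the direction of the frequency. Fix $j$ and a bounded $z\in BV(\R^2)$ with compact support. For a real function $b\in C_c^\infty(\R^2\times S^1)$ let
$$F_b(\xi)=\int e^{-ix\cdot\xi}\,b(x,\omega)\,dD_jz(x).$$

\begin{prop}\label{prop:even}
If $b(x,-\omega)=b(x,\omega)$ then $F_b\in\E$.
\end{prop}

\begin{proof}
We first show that $\omega_k\omega_l\,\E\subseteq\E$ for $k,l\in\{1,2\}$. It suffices to consider $\tilde f$ with $f$ carried by one arc. Let $\tau$ be the unit tangent of the arc and let $n=\tau^\perp$.

If $f$ is a $C^1$ function of arc length, integration by parts gives $\xi\cdot\widetilde{f\tau}=O(1)$. By density and Proposition~\ref{prop:energy}(a), $\omega\cdot\widetilde{f\tau}\approx0$ for every edge function $f$ on the arc. Rotating both vectors gives $\omega^\perp\cdot\widetilde{fn}\approx0$. Therefore
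$$\omega\omega^T\widetilde{f\tau}\approx0,\qquad \omega\omega^T\widetilde{fn}\approx\widetilde{fn}.$$
The $l$-th coordinate vector equals $\tau_l\tau+n_ln$. Applying the two relations to $f\tau_l$ and $fn_l$ we obtain $\omega_k\omega_l\tilde f\approx\widetilde{fn_kn_l}$, as required.

Write $\omega=(\cos\theta,\sin\theta)$. It follows that $\E$ is preserved by multiplication with $\cos2m\theta$ and $\sin2m\theta$ for every integer $m$.

Next suppose $b=\beta(x)$ does not depend on $\omega$. Then $\beta D_jz=D_j(\beta z)-z\,\partial_j\beta$, and the last term is in $L^1\cap L^2$. By Proposition~\ref{prop:energy}(b),
\begin{equation}\label{eq:window}
F_\beta\approx\widehat{D_j(\beta z)}\in\E,\qquad \sup_\eps\|F_\beta\|_\eps\le C_z\|\beta\|_{C^1}.
\end{equation}
For general $b$, expand in a real Fourier series in $\theta$. Only even harmonics appear, and the $C^1$ norms of the coefficients are summable. The partial sums give elements of $\E$, and by (\ref{eq:window}) these converge to $F_b$.
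\end{proof}

We now bring in the shape of the pixel.

Let $q_\omega$ be the point of $\partial K$ with outer normal $\omega$. Let $\rho(\omega)=\sqrt{2\pi/\kappa}$, where $\kappa$ is the curvature at $q_\omega$.

The method of stationary phase \cite[Section 7.7]{Hor} gives, for smooth $\psi$ and $|\xi|\ge1$,
\begin{align}
\int_{\partial K}\psi(y)e^{-iy\cdot\xi}\,d\HH&=|\xi|^{-1/2}\sum_\pm\rho(\pm\omega)\psi(q_{\pm\omega})\,e^{-iq_{\pm\omega}\cdot\xi\,\pm\,\pi i/4}+O(|\xi|^{-3/2}),\label{eq:sp1}\\
\int_K\psi(y)e^{-iy\cdot\xi}\,dy&=|\xi|^{-3/2}\sum_\pm\rho(\pm\omega)\psi(q_{\pm\omega})\,e^{-iq_{\pm\omega}\cdot\xi\,\pm\,3\pi i/4}+O(|\xi|^{-5/2}).\label{eq:sp2}
\end{align}
The second formula follows from the first by repeated use of the divergence theorem. The error terms depend only on $K$ and on bounds for finitely many derivatives of $\psi$.

Let $w=w(\xi)=(q_\omega-q_{-\omega})\cdot\xi$. This is the support function of $L=K-K$, which is round and symmetric. Note that $w$ is even and comparable to $|\xi|$. For the unit disc $w=2|\xi|$.

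\begin{prop}\label{prop:positive}
Let $t\in\{1,2,4\}$ and $0<a\le1/2$. There are finite, symmetric, \emph{positive} measures $\lambda_t^-$ and $\lambda_t^+$, vanishing in the interior of $\frac12L$, such that
$$\widehat{\lambda_t^-}(\xi)=\frac{\sin tw}{|\xi|}+O(a^{-1/2}|\xi|^{-3/2}),\qquad
\widehat{\lambda_t^+}(\xi)=\frac{\cos tw}{|\xi|}+O(a^{-1/2}|\xi|^{-3/2}),$$
and $\widehat{\lambda_t^\pm}(\xi)=O(a^{1/2}(1+|\xi|)^{-1/2})$. The constants depend only on $K$.
\end{prop}

\begin{proof}
Apply (\ref{eq:sp1}) to $L$. A suitable smooth, positive, even density on $\partial L$ gives a measure $\sigma$ with
$$\hat\sigma(\xi)=\frac{\sqrt w}{\sqrt\pi\,|\xi|}\cos(w-\pi/4)+O(|\xi|^{-3/2}).$$
Let $\lambda_t^\pm$ be the positive combination of dilates of $\sigma$ defined by
$$\widehat{\lambda_t^\pm}(\xi)=\int_0^a\sqrt{\frac{t\pm s}{s}}\;\hat\sigma\big((t\pm s)\xi\big)\,ds .$$
The claim about the support and the last bound are immediate. The main term of the integral is
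$$\frac{\sqrt w}{\sqrt\pi\,|\xi|}\int_0^a\cos(tw\pm sw-\pi/4)\,\frac{ds}{\sqrt s},$$
and the remainder is $O(a^{1/2}|\xi|^{-3/2})$. Since
$$\int_0^ae^{\pm isw}\frac{ds}{\sqrt s}=\sqrt{\pi/w}\,e^{\pm\pi i/4}+O(a^{-1/2}/w),$$
the main term equals $\cos(tw-\pi/4\pm\pi/4)/|\xi|+O(a^{-1/2}|\xi|^{-3/2})$.
\end{proof}

Call a disc $B$ \emph{small} if $B-B\subseteq\frac14L$.

\begin{prop}\label{prop:gap}
Let $g$ be an edge function that vanishes outside a small disc. For every $F\in\E$,
$$\|\sin(w)\,\tilde g-F\|_*\ge\frac{\sqrt3-1}{4}\,\|g\| .$$
\end{prop}

\begin{proof}
We may assume $F=\tilde f$ for an edge function $f$.

By Proposition~\ref{prop:energy}(a) with $\eps=1/R$, every edge function satisfies $\int_{|\xi|\le R}|\tilde f|^2=O(R\log R)$ as $R\to\infty$. Hence $\int|\tilde f|^2|\xi|^{-3/2}<\infty$. Proposition~\ref{prop:positive} with $a=1/2$ now gives, for any two edge functions,
$$\langle\sin(tw)\tilde f_1,\tilde f_2\rangle_\eps=\frac{\pi}{\log(1/\eps)}\iint(\lambda_t^-*P_\eps)(x-y)\,f_1(x)f_2(y)\,d\HH\,d\HH+o(1).$$
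The same holds with $\cos$ and $\lambda_t^+$. The kernels $\lambda_t^\pm*P_\eps$ are positive, and they tend to zero uniformly on $\frac14L$. This has three consequences:
\begin{enumerate}
\item[(i)] $\langle\sin(w)\tilde g,\tilde f\rangle_\eps\le\langle\sin(w)\widetilde{|g|},\widetilde{|f|}\rangle_\eps+o(1)$;
\item[(ii)] $\langle\cos(2w)\tilde f,\tilde f\rangle_\eps\ge-o(1)$ when $f\ge0$;
\item[(iii)] $\langle\cos(tw)\tilde g,\tilde g\rangle_\eps\to0$ for $t=2,4$, and likewise for $|g|$.
\end{enumerate}

Let $G=\sin(w)\tilde g$. By (iii),
$$\|G-\tilde f\|_\eps^2=\tfrac12\|g\|^2+\|f\|^2-2\langle\sin(w)\tilde g,\tilde f\rangle_\eps+o(1).$$
By (i), replacing $f,g$ with $|f|,|g|$ does not increase $\|G-\tilde f\|_*$. So we may assume $f,g\ge0$.

Let $\Lambda_\eps(H)=\|\sin(w)H\|_\eps-\|\cos(w)H\|_\eps$. By the triangle and Cauchy--Schwarz inequalities,
$$\Lambda_\eps(G)-\Lambda_\eps(\tilde f)\le\sqrt2\,\|G-\tilde f\|_\eps .$$
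By (ii) we have $\Lambda_\eps(\tilde f)\le o(1)$. On the other hand,
$$\sin^4w=\tfrac38-\tfrac12\cos2w+\tfrac18\cos4w,\qquad \sin^2w\cos^2w=\tfrac18-\tfrac18\cos4w .$$
So (iii) gives $\Lambda_\eps(G)\to(\sqrt{3/8}-\sqrt{1/8})\,\|g\|$. Dividing by $\sqrt2$ finishes the proof.
\end{proof}

\begin{thm}\label{thm:kernel}
Let $K$ be round. If $z$ is an image and $Az=0$ then $\HH(J_z\cap W)=0$.
\end{thm}

\begin{proof}
Let $B\subset W$ be a small closed disc and let $\chi$ be a real smooth function supported in $B$. We show that $\chi[z]\nu_j=0$ almost everywhere with respect to $\HH$, for $j=1,2$.

Multiply $z$ by a cutoff in $C_c^\infty(\Omega)$ that equals $1$ near $B+K-K$. Now $z$ has compact support and $h*z=0$ near $B+K$. Hence $h*D_jz=0$ near $B+K$.

Fix $\xi$ with $|\xi|\ge1$. The function $\chi(x-q_{-\omega})e^{-ix\cdot\xi}$ is supported in $B+K$. Integrating it against $h*D_jz$ gives
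$$0=\int e^{-ix\cdot\xi}\left(\int_K\chi(x+y-q_{-\omega})\,e^{-iy\cdot\xi}\,dy\right)dD_jz(x).$$
Apply (\ref{eq:sp2}) to the inner integral. The error is uniform in $x$ and $\omega$, and $D_jz$ is a finite measure. After multiplying by $|\xi|^{3/2}e^{iq_\omega\cdot\xi+3\pi i/4}/\rho(-\omega)$ we obtain
$$e^{iw}F_\chi=iF_b+O(1/|\xi|),\qquad b(x,\omega)=\frac{\rho(\omega)}{\rho(-\omega)}\,\chi(x+q_\omega-q_{-\omega}).$$
Replace $\xi$ with $-\xi$ and take complex conjugates. With $b'(x,\omega)=b(x,-\omega)$ this gives
$$e^{-iw}F_\chi=-iF_{b'}+O(1/|\xi|).$$
Subtracting, we find $\sin(w)F_\chi\approx F_{(b+b')/2}$. Since $b+b'$ is even in $\omega$, Proposition~\ref{prop:even} shows that
$$\sin(w)F_\chi\in\E .$$

By (\ref{eq:window}) and Proposition~\ref{prop:energy}(b), there are edge functions $g_n$ vanishing outside $B$ with $\|g_n-\chi[z]\nu_j\|\to0$ and $\|\tilde g_n-F_\chi\|_*\to0$. By Proposition~\ref{prop:gap},
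$$\frac{\sqrt3-1}{4}\,\|g_n\|\le\|\sin(w)\tilde g_n-\sin(w)F_\chi\|_*\to0 .$$
Therefore $\|\chi[z]\nu_j\|=0$.
\end{proof}

In other words, the data determines the location and height of the jumps in $W$ of an arbitrary image.

\begin{thm}\label{thm:exact}
Let $K$ be round, and suppose $W$ is connected and contains a translate of $-K$. If the image $u$ is piecewise constant in $W$, then $u$ minimizes $|Dv|(W)$ among all images $v$ with $Av=Au$, and every minimizer equals $u$ almost everywhere in $W$.

More generally, any two images with $Av=Au$ satisfy
$$|D(v-u)|(W)\le|Dv|(W)-|Du|(W)+2|D^du|(W).$$
\end{thm}

\begin{proof}
Let $z=v-u$. By Theorem~\ref{thm:kernel}, $Du$ and $Dv$ have the same jump part in $W$. Hence
$$|Dv|(W)-|Du|(W)=|D^dv|(W)-|D^du|(W),\qquad |Dz|(W)\le|D^dv|(W)+|D^du|(W).$$
Together these give the inequality.

If $u$ is piecewise constant in $W$, the inequality reads $|Dv|(W)\ge|Du|(W)+|Dz|(W)$. So $u$ is a minimizer, and for any minimizer $z$ is constant in $W$. The constant is zero because $z$ integrates to zero over a pixel contained in $W$.
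\end{proof}

\begin{obs}
For circular convolution no window is needed. Every periodic piecewise constant image is the unique minimizer of the total variation over one period, among periodic images with the same data.
\end{obs}

\begin{obs}\label{obs:sets}
A set of locally finite perimeter in the plane is determined, up to a null set, by the areas of its intersections with the unit discs. No such set covers exactly half of every unit disc.
\end{obs}

Both observations follow by applying Theorem~\ref{thm:kernel} in arbitrarily large windows and arguing as above. For the last claim take $z=1_S-\frac12$, where $S$ is the set.

\begin{obs}\label{obs:noise}
Let $K$ and $W$ be as in Theorem~\ref{thm:exact}. Let $u$ be piecewise constant in $W$, with $0\le u\le1$ and $|Du|(\Omega)\le M$. Suppose $y_k$ agrees with $Au$ to within $\delta_k$ on the grid $V\cap\frac1k\mathbb{Z}^2$, and $\delta_k\to0$. Let $v_k$ minimize $|Dv|(W)$ subject to $0\le v\le1$, $|Dv|(\Omega)\le M$, and $|Av-y_k|\le\delta_k$ on the grid. Then $v_k\to u$ in $L^2(W)$.
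\end{obs}

To see this, note that the first two constraints define a compact subset of $L^2(\Omega)$ on which $|Dv|(W)$ is lower semicontinuous. Also $u$ is feasible, so $v_k$ exists and $|Dv_k|(W)\le|Du|(W)$. If a subsequence converges to $v$ then $Av_k\to Av$ uniformly along it. By continuity $Av=Au$, and Theorem~\ref{thm:exact} gives $v=u$ in $W$.

Observation~\ref{obs:noise} gives no rate. For quantized images the positivity argument also gives a quantitative bound on the ambiguity left by noisy data. This bound is information theoretic. It applies to any two admissible images that fit the data, and we do not claim it for the output of the convex program.

\begin{thm}\label{thm:stable}
Let $K$ be round and fix $Q$ and $M$. There are $C,\alpha>0$, depending only on $K$, $Q$ and $M$, with the following property. Let $n\ge1$, and let $u,v\in BV((0,n)^2)$ take values in $\{0,\ldots,Q\}$. Suppose their jump sets have length at most $Mr$ in every disc of radius $r\le1$. If
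$$\frac1{n^2}\int_{\{x\,:\,x-K\subset(0,n)^2\}}|h*u-h*v|^2\le\delta^2$$
then
$$\frac1{n^2}\int|u-v|^2\le C\,(\delta^2+1/n)^\alpha .$$
\end{thm}

\begin{proof}
Let $\eta=\delta^2+1/n$ and let $z=u-v$, extended by zero. We may assume $\eta\le1$ and $z\ne0$. Then
$$|Dz|(B(x,r))\le Cr\quad(r\le1),\qquad |Dz|(\R^2)\le Cn^2,\qquad \|h*z\|_2^2\le C\eta n^2 .$$

Let $G_s$ be the Gaussian with transform $e^{-s^2|\xi|^2}$, and let $T(s)=\|G_s*Dz\|_1$. This function is continuous, positive, nonincreasing, and at most $Cn^2$. For $s\le1$ we have $G_s*|Dz|\le C/s$, and therefore
\begin{equation}\label{eq:shell}
\int_{|\xi|\le1/s}|\xi|^2|\hat z|^2\le C\|G_s*Dz\|_2^2\le CT(s)/s .
\end{equation}

We first find a long range of scales on which $T$ is almost constant.

Let $N\ge e^2$ and $\gamma=1/\log^2N$. Until $N$ is fixed below, the constants $c,C>0$ do not depend on it.

Let $a\in(0,1/2]$ maximize $a^\gamma T(2a)$. Let $T_0=T(2a)$ and $r=a/N$. By maximality,
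\begin{equation}\label{eq:flat}
T(s)\le(2a/s)^\gamma T_0\quad(s\le2a),\qquad\mbox{and so}\qquad T(r)\le(1+C/\log N)\,T_0 .
\end{equation}

Let $p=G_r*Dz$, a vector field, and let $p_0=|p|$. We have $\|p_0\|_1\le CT_0$, and $|G_s*p|\le G_s*p_0\le C/s$ for $s\le1$. As in (\ref{eq:shell}),
\begin{equation}\label{eq:growth}
\int_{|\xi|\le R}\big(|\hat p|^2+|\hat p_0|^2\big)\le CT_0R\qquad(R\ge1).
\end{equation}

Let $m(\xi)=\sqrt{8/\pi}\int_0^ae^{-2s^2|\xi|^2}ds$. This weight is comparable to $\min(a,1/|\xi|)$, and $|\xi|m(\xi)=1+O(e^{-a^2|\xi|^2})$.

Let $E=\int m|\hat p|^2$ and $E_0=\int m|\hat p_0|^2$. We claim that
\begin{equation}\label{eq:two}
E_0\le E+CT_0,\qquad E\ge cT_0\log N-CT_0 .
\end{equation}

For the first inequality let $s\le a$ and $s'=\sqrt{r^2+s^2}\le2a$. By (\ref{eq:flat}),
$$\|G_s*p_0\|_2^2-\|G_s*p\|_2^2\le2\|G_s*p_0\|_\infty\big(T(r)-T(s')\big)\le\frac{CT_0}{s'\log N}.$$
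Now integrate over $0<s<a$, using $\int_0^ads/s'\le C\log N$.

For the second inequality we use that $z$ is integer valued, so $\|z(\cdot-y)-z\|_1\le\|z(\cdot-y)-z\|_2^2$. Since $\nabla G_s$ has integral zero, for $r\le s\le a$ we get
$$T_0\le T(s)\le\int|\nabla G_s(y)|\,\|z(\cdot-y)-z\|_2^2\,dy\le\frac Cs\int\min(1,s^2|\xi|^2)\,|\hat z|^2 .$$
Integrating against $ds/s$,
$$T_0\log N\le C\int\min(a|\xi|^2,|\xi|,1/r)\,|\hat z|^2 .$$
The region $|\xi|\le1/r$ contributes at most $CE$. For $l\ge1$, (\ref{eq:shell}) and (\ref{eq:flat}) show that the shell $2^{l-1}<r|\xi|\le2^l$ contributes at most $C2^{-l}T(2^{-l}r)\le C2^{-l(1-\gamma)}T_0$. Summing over $l$ proves (\ref{eq:two}).

Next we use Proposition~\ref{prop:positive} with this value of $a$. The differences $\widehat{\lambda_1^-}-m\sin w$ and $\widehat{\lambda_2^+}-m\cos2w$ are $O(a^{1/2}(1+|\xi|)^{-1/2})$ for $|\xi|\le1/a$, and $O(a^{-1/2}|\xi|^{-3/2})$ for $|\xi|>1/a$. Summing (\ref{eq:growth}) over dyadic shells, their integrals against $|\hat p|^2$ and $|\hat p_0|^2$ are $O(T_0)$.

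Since the two measures are positive,
$$\int p\cdot(\lambda_1^-*p)\le\int p_0\,(\lambda_1^-*p_0),\qquad \int p_0\,(\lambda_2^+*p_0)\ge0 .$$
Note also that $\sin w\le\frac14+\sin^2w=\frac34-\frac12\cos2w$. Therefore
$$\int m\sin(w)|\hat p|^2\le\int m\sin(w)|\hat p_0|^2+CT_0\le\tfrac34E_0+CT_0 .$$
Together with (\ref{eq:two}) this gives
\begin{equation}\label{eq:lower}
\int m\,(1-\sin w)\,|\hat p|^2\ge\tfrac14E-CT_0\ge cT_0\log N-CT_0 .
\end{equation}

The left side is controlled by the data. By (\ref{eq:sp2}) with $\psi=1$,
$$|\xi|^{3/2}|\hat h(\xi)|=|\rho(-\omega)e^{iw}-i\rho(\omega)|+O(1/|\xi|).$$
The square of the main term is at least $2\rho(\omega)\rho(-\omega)(1-\sin w)$. So for all $\xi$,
$$1-\sin w\le C|\xi|^3|\hat h|^2+C(1+|\xi|)^{-2}.$$
We have $m|\xi|^3|\hat p|^2\le Cr^{-4}|\hat z|^2$. Using (\ref{eq:growth}) for the second term, the left side of (\ref{eq:lower}) is at most $Cr^{-4}\|h*z\|_2^2+CT_0$.

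Now fix $N$ large enough, depending only on $K$, $Q$ and $M$. We obtain $a^4T_0\le C\eta n^2$. Since $T_0\le Cn^2$,
$$a^\gamma T_0=(a^4T_0)^{\gamma/4}\,T_0^{1-\gamma/4}\le C\eta^{\gamma/4}n^2 .$$
By the choice of $a$ it follows that $T(s)\le Cs^{-\gamma}\eta^{\gamma/4}n^2$ for all $s\le1$.

Finally choose $c_0>0$ so that $|\hat h|\ge\hat h(0)/2$ for $|\xi|\le c_0$. These frequencies contribute at most $C\eta n^2$ to $\int|\hat z|^2$. By (\ref{eq:shell}) the remaining frequencies contribute at most $C\sum_{l\ge0}2^{-l}T(2^{-l})\le C\eta^{\gamma/4}n^2$. The theorem holds with $\alpha=\gamma/4$.
\end{proof}

For periodic images we can let $n\to\infty$, and the term $1/n$ disappears. In this class, data accurate to $k^{-1/(2\alpha)}$ determines the image up to mean squared error $O(1/k)$, however large the period is. The exponent we obtain is small, and we do not know the best one.

The last theorem shows that the shape of the pixel and the dimension both matter. We keep the same definitions of $V$, $\Omega$ and $A$.

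\begin{thm}\label{thm:fail}
Let $W$ be any nonempty bounded open set.

(a) If $K\subset\R^2$ is a polygon, there are two piecewise constant images with the same data that differ on an open subset of $W$.

(b) If $K$ is the unit ball in $\R^3$, there is a piecewise constant image $u$ and an image $v$ with $Av=Au$ and $|Dv|(W)<|Du|(W)$.
\end{thm}

\begin{proof}
We use functions of $x_1$ alone. On these, $h$ acts by convolution with $\ell(t)$, the length or area of the section $K\cap\{x_1=t\}$.

Let $\beta$ be a compactly supported $C^1$ function whose second derivative equals $1,-2,1$ on three consecutive intervals of length $s$, and is zero elsewhere.

(a) Choose coordinates so that no side of $K$ is vertical. Then $\ell$ is continuous and piecewise linear, so $\ell''=\sum_{i=0}^mc_i\delta_{t_i}$ with $t_0<\cdots<t_m$ and $c_0\ne0$. The series
$$R=c_0^{-1}\delta_{-t_0}*\sum_{l\ge0}\Big(-\sum_{i\ge1}\frac{c_i}{c_0}\,\delta_{t_i-t_0}\Big)^{*l}$$
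has finitely many point masses in each bounded interval, and $\ell''*R=\delta_0$. Hence $z=\beta''*R$ is a step function with $\ell*z=\beta$.

Take $3s$ smaller than the width of the support of $\ell$. Widths of compact supports add under convolution (Titchmarsh's theorem), so the support of $z$ is unbounded to the right. Translate $z$ and $\beta$ so that $\beta(x_1)$ vanishes on $V$ and $z(x_1)\ne0$ on an open subset of $W$. The two images are $z(x_1)$ and $0$.

(b) Here $\ell''=2\pi(\delta_{-1}+\delta_1-1_{[-1,1]})$. Let
$$R_0=\sum_{l\ge0}(-1)^l\delta_{2l+1},\qquad \varphi=1_{[-1,1]}*R_0,\qquad R_1=R_0*\sum_{l\ge1}\varphi^{*l}.$$
The function $\varphi$ is a square wave on $[0,\infty)$, and $|\varphi^{*l}(t)|\le t^{l-1}/(l-1)!$. So the last series equals $\varphi$ plus the convolution of $\varphi$ with a locally bounded function. It follows that $R_1$ has locally bounded variation.

Since $(\delta_{-1}+\delta_1)*R_0=\delta_0$, we have $\ell''*(R_0+R_1)=2\pi\delta_0$. Let $u=\beta''*R_0$ and $v=-\beta''*R_1$. Then $u$ is a step function and $\ell*(u-v)=2\pi\beta$.

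Center $\beta$ far to the left of $V$, so that one of the copies of $\beta''$ in $u$ is centered on a plane that meets $W$. Then $Au=Av$. As $s\to0$, $|Du|(W)$ stays bounded away from zero, while $|Dv|(W)\le C\|\beta''\|_1\to0$.
\end{proof}

\begin{obs}
With a polygonal pixel no method can recover all piecewise constant images, since the data does not determine them. With a round pixel, however close to that polygon, the convex program of Theorem~\ref{thm:exact} recovers all of them from exact data.
\end{obs}

Related work: Baker and Kanade \cite{Baker} and Lin and Shum \cite{Lin} described limits on reconstruction-based super-resolution. For a box of width $k$ and signals of length $n$, Felzenszwalb \cite{Box} proved that $\ell_1$ minimization succeeds below $\lfloor n/k\rfloor$ nonzero entries, and that no method does better when $k>1$ divides $n$. That paper and \cite{Motion} demonstrate two-dimensional reconstruction with total variation experimentally. Fu et al.\ \cite{Multi} remove the ambiguity without a prior by using three coprime box sizes. For discs, two suitably chosen radii determine any locally integrable function on the plane \cite{Zal}. Observation~\ref{obs:sets} shows that one radius is enough for sets of locally finite perimeter. Banakh and Protasov \cite{BP} asked whether a measurable set can cover half of every unit disc. Our result excludes sets of locally finite perimeter and says nothing about rougher sets.

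Other recovery theorems for total variation concern different measurements. They assume separated horizontal and vertical edges with consistent signs \cite{HW}, or a nondegenerate dual certificate \cite{DDP}. The closest earlier argument is that of Bredies and Vicente \cite{BV}. They obtain perfect reconstruction from data given by a differential operator, under a geometric condition on the jump set, by studying the jumps of its null solutions. The step from Theorem~\ref{thm:kernel} to Theorem~\ref{thm:exact} follows the same pattern. Minimizing total variation in a region of interest comes from interior tomography \cite{HYW}. The fact that the critical quadratic energy of a bounded $BV$ function sees only its jumps is taken from \cite{Pol}, and related Fourier asymptotics appear in \cite{BG}. For the disc, Proposition~\ref{prop:positive} reflects the classical positivity of the fundamental solution of the planar wave equation. Passing to absolute values is the usual Perron--Frobenius device. The new step here is to combine these facts to exclude jumps from the kernel, with no assumption on the geometry of the edges.

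\end{document}
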